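# A Finite-Time Analysis of Covariance Matrix Adaptation on Convex Quadratic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance matrix adaptation (CMA) is meant to make random search insensitive to ill-conditioning. We prove a finite-time guarantee of this kind for the (1+1) evolution strategy with a success-based step size and the rank-one covariance update. The objective is any strictly increasing function of a positive definite quadratic in dimension $d$ with condition number $\kappa$. With sufficiently small learning rates of the customary orders $1/d$ and $1/d^2$, relative accuracy $\epsilon$ is reached after $\mathcal O(d^3\log\kappa+d\log(d/\epsilon))$ comparisons in expectation, plus a term logarithmic in the initial step size. The coefficient of $\log(1/\epsilon)$ is independent of $\kappa$ and has optimal order among comparison-based methods. The covariance matrix is never projected, reset or assumed to be well conditioned.

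## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x):=g(\Delta(x)),\qquad \Delta(x):=(x-x^*)^TH(x-x^*),\tag{1}$$

where $H$ is positive definite and $g$ is strictly increasing. None of $g$, $H$ and $x^*$ is known, and the algorithm may only compare values of $f$. This is the standard model problem for the CMA evolution strategy (Hansen and Ostermeier, 2001), a black-box method used in policy search and hyperparameter tuning.

Experiments suggest that CMA pays for ill-conditioning once, and then converges as fast as it does when $H=I$. To our knowledge, proving a running-time bound of this form has remained open. We prove one for the elitist algorithm with rank-one updates. Our contributions are

1. an expected running time of $\mathcal O(d^3\log\kappa+d\log(d/\epsilon))$, plus a logarithmic initialization term;
2. an exact decomposition of the expected covariance update into a curvature term, which has a favorable sign, and a bounded gradient term;
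3. a proof that, when small eigenvalues of the covariance stall the search, the update improves the covariance on average along the trajectory.

### 1.1 Background and related work

The relation between the adapted covariance and $H^{-1}$ has been established for an idealized natural gradient iteration (Akimoto, 2012) and for sampling around a fixed point with a large population (Shir and Yehudayoff, 2020). Guarantees also exist for random search methods that estimate curvature from finite differences (Stich et al., 2016; Glasmachers and Krause, 2022). Those methods use function values and are not invariant under the choice of $g$.

Any comparison-based method needs $\Omega(d\log(1/\epsilon))$ comparisons, even when $H=I$ (Teytaud and Gelly, 2006).

### 1.2 Motivation and proposed approach

The rank-one update stretches the covariance along each accepted step. Accepted steps tend to be short in directions of high curvature, which helps. They are also biased along the gradient, and the effect of this bias has no fixed sign.

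We combine three potentials. The first shows that the search progresses unless the gradient lies substantially in directions of small variance. It balances accepted and rejected steps through the logarithm of the step size, as is common for adaptive regularization (e.g., Lakhmiri et al., 2022, Lemma 2) and for evolution strategies (Akimoto et al., 2022). The second is a spectral potential, in the spirit of the one Byrd and Nocedal (1989) use for BFGS. The third is a corrector, as in the perturbed Lyapunov function method (Kushner and Yin, 2003). It expresses that the directions of large variance cannot supply decrease forever, which fixes the sign of the gradient term on average.

**Organization.** Section 2 reviews the closest guarantees. Section 3 states the algorithm, Section 4 proves the complexity bound, and Section 5 discusses its scope.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_2$ the $L^2$ norm of a random variable. The standard normal density and distribution function are $\varphi$ and $\Phi$. The condition number of $C$ is $\kappa(C)$. Constants in $\lesssim$ and $\mathcal O(\cdot)$ depend only on the target success rate $p$. In the lemmas, they are uniform in the auxiliary parameters $\theta,\gamma,\delta$ and $A$.

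## 2 Overview of the (1+1)-ES and the CMA-ES

The (1+1)-ES samples isotropically and adapts only its step size. Morinaga et al. (2022) prove a contraction factor $\exp(-\Omega(1/(d\kappa)))$ on smooth strongly convex functions, and He (2026) treats smooth nonconvex functions. A slowdown proportional to $\kappa$ does occur on some quadratics (Jägersküpper, 2006).

For the CMA-ES, Akimoto et al. (2022) prove linear convergence of elitist variants whose covariance has a condition number bounded in advance. Their result does not show that adaptation helps. Gissler (2024) proves linear convergence of a non-elitist CMA-ES on ellipsoidal functions, and relates its covariance to $H^{-1}$, through the stability of a normalized Markov chain. That analysis is asymptotic. We know of no earlier bound for the CMA update that is polynomial in $d$ and $\log\kappa$.

## 3 Elitist covariance matrix adaptation: the (1+1)-CMA-ES

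Algorithm 1 is the method of Igel et al. (2006) without the evolution path, the smoothing of the success rate, and the rule that suspends the update at high success rates. The one-fifth rule corresponds to $p=1/5$.

> **Algorithm 1.** Input: $x_0$, $\sigma_0>0$, $C_0\succ0$, and parameters $p,\eta,c$.
>
> For $t=0,1,\dots$, draw $v_t\sim\mathcal N(0,C_t)$ and set $y_t=x_t+\sigma_tv_t$.
> - If $f(y_t)\le f(x_t)$, accept: $x_{t+1}=y_t$, $\ \sigma_{t+1}=e^{\eta(1-p)}\sigma_t$, $\ C_{t+1}=(1-c)C_t+c\,v_tv_t^T$.
> - Otherwise, reject: $x_{t+1}=x_t$, $\ \sigma_{t+1}=e^{-\eta p}\sigma_t$, $\ C_{t+1}=C_t$.

**Assumption 1.** The objective has the form (1), and $x_0\ne x^*$.

**Assumption 2.** We have $0<p<1/2$, $\ 0<\eta\le\eta_0/d$ and $0<c\le c_0\eta^2$, where $\eta_0,c_0\in(0,1)$ are sufficiently small constants that depend only on $p$.

Define $\kappa:=\kappa(H^{1/2}C_0H^{1/2})$ and $r_0:=\sigma_0^2\operatorname{tr}(HC_0)/\Delta(x_0)$. The algorithm is invariant under the substitutions $x\mapsto H^{1/2}(x-x^*)$ and $C\mapsto H^{1/2}CH^{1/2}$. We therefore take $f(x)=\|x\|^2$ from now on.

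At a state $(x,\sigma,C)$, we work in an eigenbasis of $\hat C:=C/\operatorname{tr}C$, whose eigenvalues $\lambda_i$ sum to one. Let

$$R:=\sigma^2\operatorname{tr}C,\qquad b_i:=x_i\sqrt{\lambda_i/R},\qquad u:=\|b\|.$$

The vector $z=C^{-1/2}v$ is standard normal, and

$$q:=\frac{\|y\|^2-\|x\|^2}{R}=\sum_i(2b_iz_i+\lambda_iz_i^2).\tag{2}$$

The step is accepted on $\mathcal A:=\{q\le0\}$. We write

$$P:=\mathbb P(\mathcal A),\qquad Q:=\mathbb E[-q\,1_{\mathcal A}],\qquad M_i:=\mathbb E[(z_i^2-1)1_{\mathcal A}],\qquad D:=-\sum_iM_i.$$

## 4 Convergence analysis

We use two classical facts. First, Gaussian measure is log-concave (Prékopa, 1973). Second, a nonzero polynomial $h$ of degree at most two in Gaussian variables satisfies

$$\mathbb P(|h|\le t)\lesssim(t/\|h\|_2)^{1/2}\tag{3}$$

(Carbery and Wright, 2001). Applying (3) and Markov's inequality at $t=(\mathbb Er)^{2/3}$ gives, for any random variable $r\ge0$,

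$$\mathbb P(|h|\le r)\lesssim(\mathbb Er)^{1/3}\qquad\text{whenever }\mathbb Eh\ge1/2.\tag{4}$$

**Lemma 1.** At every state:

(a) $b_i\mathbb E[z_i1_{\mathcal A}]\le0$ for all $i$, and $D\ge0$;

(b) $P\lesssim u^{1/3}$ and $0\le\frac12-P\le2u^{-1/2}$;

(c) $Q\ge u/2-1$, $\ Q\gtrsim P^3$, and $\mathbb P(-t<q\le0)\lesssim t/P$ for all $t\ge0$;

(d) if $P\ge p_1>0$ and $u^2\le B$, then $D$ is at least a positive constant depending only on $p_1$ and $B$.

*Proof.* (a) If $z\in\mathcal A$ and $b_iz_i>0$, then changing the sign of $z_i$ keeps $z$ in $\mathcal A$. This gives the first claim. The set $\mathcal A$ is convex and contains $0$, so $P(t):=\mathbb P(z\in t\mathcal A)$ is nondecreasing and log-concave in $t>0$. Differentiating $P(t)=\int_{\mathcal A}\prod_it\varphi(tz_i)\,dz$ gives $P'(1)=D$.

(b) On $\mathcal A$ we have $\sum\lambda_iz_i^2\le2|b^Tz|$, so (4) gives the first bound. Next, $\mathcal A$ lies in the half-space $\{b^Tz\le0\}$. On the rest of that half-space, either $2|b^Tz|\le\sqrt u$ or $\sum\lambda_iz_i^2\ge\sqrt u$. Each event has probability at most $u^{-1/2}$.

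(c) First, $Q\ge\mathbb E(-2b^Tz)_+-1\ge u/2-1$. By (3), there is $t_0\gtrsim P^2$ with $\mathbb P(q\le-t_0)\ge P/2$, so $Q\gtrsim P^3$. Since $q$ is convex in $z$, its distribution function is log-concave. Thus $\mathbb P(q\le-t)\ge2^{-t/t_0}P$ for $0\le t\le t_0$, and $\mathbb P(-t<q\le0)\le Pt/t_0$ for all $t\ge0$.

(d) Rotate so that $b$ lies along the first axis, and write $z=(z_1,z_\perp)$. The symmetries $z\mapsto-z$ and $z_\perp\mapsto-z_\perp$ give

$$1-2P=\mathbb P(z^T\hat Cz>2u|z_1|)\ge\tfrac12\,\mathbb P(\hat C_{11}z_1^2+z_\perp^T\hat C_\perp z_\perp>2u|z_1|).$$

If $\hat C_{11}\ge1/2$, the last event contains $\{|z_1|>4u\}$. Otherwise it contains the intersection of the independent events $\{|z_1|<1/(8u)\}$ and $\{z_\perp^T\hat C_\perp z_\perp\ge1/4\}$. The latter has probability at least $1/12$ by the Paley–Zygmund inequality. Hence $\frac12-P\ge c_1$ for some $c_1=c_1(B)>0$.

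Now $P(t)$ is the acceptance probability with $b$ replaced by $tb$, and $u\gtrsim p_1^3$ by (b). So (b) provides $t_1=t_1(p_1,B)>1$ with $P(t_1)\ge P+c_1/2$. Log-concavity yields $D=P'(1)\ge p_1\log(1+c_1)/t_1$. ∎

We next decompose the expected covariance update. Let $\chi_2^2$ and $\chi_4^2$ be chi-square variables independent of $z$, and let $F_\lambda$ be the distribution function of $q+\lambda\chi_4^2$. Define

$$n(\lambda):=\mathbb P(q\le0<q+\lambda\chi_2^2),\qquad J[a]:=4\sum_{i:\,b_i\ne0}a_ib_i^2F_{\lambda_i}''(0).$$

The function $n$ is nondecreasing, and it is the same for all coordinates.

**Lemma 2.** Let $q$ have the form (2) with any $b\neq0$ and any $\lambda_i\ge0$. For $a\in[-1,1]^d$ and $h>0$,

$$\sum_ia_iM_i=J[a]-\sum_ia_in(\lambda_i),\tag{5}$$

$$J[a]=4\sum_ia_ib_i^2\,\frac{F_{\lambda_i}(0)-2F_{\lambda_i}(-hu)+F_{\lambda_i}(-2hu)}{(hu)^2}+\mathcal O(h^{1/4}).\tag{6}$$

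In particular, $|J[a]|\lesssim P^{1/9}$.

*Proof.* Let $\phi(\vartheta)=\mathbb Ee^{\mathrm i\vartheta q}$. Gaussian integration gives

$$\mathbb E[(z_i^2-1)e^{\mathrm i\vartheta q}]=\phi(\vartheta)\Big[\frac1{1-2\mathrm i\vartheta\lambda_i}-1-\frac{4\vartheta^2b_i^2}{(1-2\mathrm i\vartheta\lambda_i)^2}\Big]\tag{7}$$

and

$$|\phi(\vartheta)|=e^{-k}\prod_i(1+4\vartheta^2\lambda_i^2)^{-1/4},\qquad k:=\sum_i\frac{2\vartheta^2b_i^2}{1+4\vartheta^2\lambda_i^2}.$$

Since $2\vartheta^2u^2/(1+4\vartheta^2\lambda_{\max}^2)\le k\le2\vartheta^2u^2$ and $k^{5/4}e^{-k}$ is bounded,

$$k|\phi(\vartheta)|\lesssim\min\{|\vartheta u|^2,|\vartheta u|^{-1/2}\}.$$

The Fourier inversion integral for $j(t):=4\sum a_ib_i^2F_{\lambda_i}''(t)$ has an integrand of modulus at most $k|\phi|/(\pi|\vartheta|)$. This is integrable, so $F_{\lambda_i}$ is twice continuously differentiable whenever $b_i\ne0$. Using $|e^{-\mathrm i\vartheta t}-1|\le2|\vartheta t|^{1/4}$, we also obtain $|j(t)-j(0)|\lesssim|t/u|^{1/4}$. The main term of (6) is an average of $j$ over $[-2hu,0]$, which proves (6).

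By (7), the signed measure $\mathbb E[(z_i^2-1);\,q\in dt]$ equals the law of $q+\lambda_i\chi_2^2$, minus the law of $q$, plus $4b_i^2$ times the second distributional derivative of the law of $q+\lambda_i\chi_4^2$. Integrating up to $0$ proves (5).

Finally, $F_\lambda\le P$ on $(-\infty,0]$, so (6) with $h=P^{4/9}$ gives the last claim. ∎

We turn to the step size. For $\theta\in(0,1]$, let

$$E_\theta:=x^T\hat C(\hat C+\theta\eta I)^{-1}x,\qquad Y_\theta:=\frac{\eta E_\theta}{R}=\sum_i\frac{\eta\,b_i^2}{\lambda_i+\theta\eta},$$

$$V_\theta:=\log(R+A_1\eta E_\theta)+\log(1+\theta^2Y_\theta).$$

Here $A_1=A_1(p)\ge1$ is chosen by Lemma 1(c) so that $2P-A_1Q\le p/2$ at every state. Note that $\theta Y_\theta\le u^2$.

**Definition 4.1.** A state is *$B$-stalled* if $Y_1\ge1/B$ and $u^2\le B$.

**Lemma 3.** There are $a>0$ and $B,K\ge1$, depending only on $p$, such that one iteration satisfies

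$$\mathbb E[V_1^+-V_1]\le\eta\,(-a+K\,1_{B\text{-stalled}}),\qquad\mathbb E[V_\theta^+-V_\theta]\le K\eta\,(\sqrt\theta+\eta_0),$$

where $+$ denotes the next state. Moreover, $|V_\theta-V_1|\le3\log(1/\theta)$.

*Proof.* The last claim follows from $E_1\le E_\theta\le E_1/\theta$.

We have $(1-c)C\preceq C^+\preceq(1+c\|z\|^2)C$. The map $t\mapsto t/(t+\theta\eta)$ is operator monotone, so the covariance update changes each of $R$ and $E_\theta$ by a factor of at most $(1+c\|z\|^2)/(1-c)$. It therefore adds $\mathcal O(cd)=\mathcal O(\eta_0\eta)$ to the drift. For the rest of the proof we hold $C$ fixed and write $Y=Y_\theta$.

Let $\alpha_i=\theta\eta/(\lambda_i+\theta\eta)$. On $\mathcal A$, we have $(E_\theta^+-E_\theta)/R\le q-2\sum\alpha_ib_iz_i$. Since $\sum\alpha_i^2b_i^2\le\theta Y$,

$$\mathbb E[E_\theta^+-E_\theta]/R\le-Q+2\sqrt{\theta Y}.$$

Also $\mathbb E(R^+/R)^{\pm1}=1\pm2\eta(P-p)+\mathcal O(\eta^2)$. By concavity of the logarithm and the choice of $A_1$, the first term of $V_\theta$ has drift at most

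$$\eta\,\frac{-p+2A_1\sqrt{\theta Y}}{1+A_1Y}\le\eta\sqrt{A_1\theta}.\tag{8}$$

Let $\bar p=\frac12-p$. By Lemma 1(b), there is $u_0=u_0(p)$ such that $2(P-p)\ge3\bar p/2$ when $u\ge u_0$. On $\mathcal A$, the ratio $R/R^+$ is a constant in $[\frac12,1]$. So the second term of $V_\theta$ has drift at most

$$\eta\theta^2\,\frac{2Y+2\sqrt{\theta Y}}{1+\theta^2Y}\ \text{ always},\qquad\eta\theta^2\,\frac{-\bar pY+2\sqrt{\theta Y}-Q/2}{1+\theta^2Y}\ \text{ if }u\ge u_0.\tag{9}$$

The first expression is $\mathcal O(\eta\theta)$ when $u<u_0$, because then $\theta Y\le u_0^2$. The second is at most $\eta\theta/\bar p$. With (8), this proves the bound for $V_\theta$.

Now let $\theta=1$. It remains to find a drift of $-\Omega(\eta)$ at states that are not stalled. Take $B$ large.

- If $Y<1/B$, then (8) and the first bound in (9) sum to at most $-p\eta/4$.
- If $u^2>B$ and $Y$ exceeds a large constant $Y_0(p)$, then (8) and the second bound in (9) sum to at most $-\bar p\eta/4$.
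- If $u^2>B$ and $Y\le Y_0$, then $Q\ge\sqrt B/2-1$ makes the latter sum at most $-\eta$. ∎

We now define the covariance potential. For $\gamma\in(0,\frac12]$, let $\psi(r)$ be $\log(1+r)-(1-\gamma)\log r$ minus its minimum over $r>0$, and set

$$\Psi(C):=\min_{\mu>0}\sum_i\psi(\lambda_i/\mu).$$

Because $|r\psi'(r)|\le1$ and $\psi(r)\ge\gamma|\log r|-1$,

$$\max\{0,\gamma\log\kappa(C)-2\}\le\Psi(C)\le d\log\kappa(C).\tag{10}$$

Let $\mu$ be the minimizer and $\Pi:=\mu(\hat C+\mu I)^{-1}$, with eigenvalues $\pi_i=\mu/(\lambda_i+\mu)$. Optimality gives $\sum\pi_i=\gamma d$, and Jensen's inequality then gives $\mu d\le2\gamma$.

For $X\succeq0$,

$$\Psi(C^{1/2}(I+X)C^{1/2})-\Psi(C)\le\operatorname{tr}((\gamma I-\Pi)X)+\tfrac12\|X\|_F^2.\tag{11}$$

To see this, note that up to an additive constant, $\Psi(C)$ is the minimum over $\mu$ of $\log\det(C+\mu I)-\gamma d\log\mu-(1-\gamma)\log\det C$. Keep $\mu$ fixed, bound the first term by its tangent, and use $\log\det(I+X)\ge\operatorname{tr}X-\frac12\|X\|_F^2$.

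By (11) and (5), the first-order expected decrease of $\Psi$ is proportional to

$$G:=\sum_i(\pi_i-\gamma)M_i=J[\pi]+N,\qquad N:=\gamma D-\sum_i\pi_in(\lambda_i).$$

From now on, $B':=8B$ and $\Lambda:=2B'^2$.

**Lemma 4.** At every state,

$$N\ge-\mathcal O(\gamma P^{1/9})\qquad\text{and}\qquad N\ge\gamma D-\mathcal O(\mu d/P).\tag{12}$$

There are $p_1,D_0\in(0,1]$, depending only on $p$, such that every $B'$-stalled state satisfies

$$\sum_{\lambda_i\le\Lambda\eta}b_i^2\ge\frac1{2B'},\qquad P\ge p_1,\qquad D\ge D_0.\tag{13}$$

*Proof.* The $\pi_i$ decrease with $\lambda_i$, while $n$ is nondecreasing. Chebyshev's sum inequality and (5) give $\sum\pi_in(\lambda_i)\le\gamma\sum n(\lambda_i)=\gamma(D+J[1])$. Lemma 2 yields the first bound in (12). The second follows from $\pi_i\lambda_i\le\mu$ and the bound $n(\lambda)\lesssim\lambda/P$ implied by Lemma 1(c).

At a $B'$-stalled state, the indices with $\lambda_i>\Lambda\eta$ contribute at most $u^2/\Lambda\le1/(2B')$ to $Y_1$. This proves the first bound in (13).

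Write $q=U_0+2\sqrt{s_0}\,\xi+r$, where $U_0$ collects the terms with $\lambda_i>\Lambda\eta$ and $r$ is the remaining quadratic part. Then $s_0\ge1/(2B')$, the variable $\xi$ is standard normal and independent of $U_0$, $\ \mathbb E|U_0|\le3B'$, and $\mathbb Er\le\Lambda\eta_0$. Markov's inequality for $\{U_0>6B'\}$ and $\{r>1\}$ gives $P\ge\frac12\Phi(-7B'^{3/2})-\Lambda\eta_0$. For small $\eta_0$, this defines $p_1$, and Lemma 1(d) supplies $D_0$. ∎

The term $J[\pi]$ is controlled by a corrector. A *frozen iteration* updates $x$ and $\sigma$ as in Algorithm 1 but leaves $C$ unchanged.

**Lemma 5.** There are $m,\delta_0\in(0,\frac12]$, depending only on $p$, with the following property. Let $0<\delta\le\delta_0$, and let $C$ satisfy $\mu d\le\delta^{28}$. Then there is a function $W(x,\sigma)$ with $|W|\lesssim\delta^{-37}d$ such that a frozen iteration satisfies

$$J[\pi]\ge\mathbb E[W^+-W]+m\,1_{B'\text{-stalled}}\,1_{\mu\ge\Lambda\eta}-\mathcal O(\delta+\delta^{-37}\eta_0).$$

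*Proof.* Let $\tau=\delta^{27}/d$, $\ L=\delta^{-8}/\tau$ and $\mathcal S=\{i:\lambda_i\le\tau\}$. Define

$$s=\sum_{i\in\mathcal S}b_i^2,\qquad\omega=\sum_{i\in\mathcal S}\pi_ib_i^2\le s,\qquad e=\sum_{i\notin\mathcal S}x_i^2/R,$$

$$\Omega=\frac{\omega}{\sqrt{2\pi}\,(s+\delta^4)^{3/2}},\qquad W=\Omega\min\{e,L\}-\frac{2L}{(s+\delta^4)^{1/2}}.$$

Both $W$ and its Lipschitz constant in $\log\sigma$ are $\mathcal O(L\delta^{-2})=\mathcal O(\delta^{-37}d)$. The step-size update thus contributes $\mathcal O(\delta^{-37}\eta_0)$, and we may hold $\sigma$ fixed.

*Step 1: removing the small curvatures.* Write $q=U+2\sqrt s\,\xi+r$. Here $U$ collects the terms outside $\mathcal S$, the variable $\xi$ is standard normal and independent of $U$, and $r=\sum_{\mathcal S}\lambda_iz_i^2$. We have $\mathbb EU\ge1/2$ and $\|r\|_2\lesssim\delta^{27}$. Put

$$\tilde q=q-r,\qquad\tilde{\mathcal A}=\{\tilde q\le0\},\qquad\tilde J=\sum_{i\in\mathcal S}\pi_i\,\mathbb E[(z_i^2-1)1_{\tilde{\mathcal A}}].$$

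For $i\notin\mathcal S$ we have $\pi_i\le\mu/\tau\le\delta$, so by Lemma 2 these indices contribute $\mathcal O(\delta)$ to $J[\pi]$. For $i\in\mathcal S$ and $t\le0$, (4) gives $|F_{\lambda_i}(t)-\mathbb P(\tilde q\le t)|\lesssim\delta^9$. Apply (6) with $h=\delta^4$ to both $q$ and $\tilde q$, and apply (5) to $\tilde q$, noting that $n(0)=0$. We obtain

$$J[\pi]=\tilde J+\mathcal O(\delta).\tag{14}$$

*Step 2: a hazard-rate inequality.* If $s=0$, then $\tilde J=\Omega=0$, and Step 3 alone proves the claim. Suppose $s>0$, and let $w=U/(2\sqrt s)$. We have

$$\mathbb E\Big[\sum_{\mathcal S}\pi_i(z_i^2-1)\,\Big|\,\xi,U\Big]=\frac\omega s(\xi^2-1),\qquad\int_{-\infty}^{-w}(\xi^2-1)\varphi(\xi)\,d\xi=w\varphi(w).$$

Thus $\tilde J=(\omega/s)\,\mathbb E[w\varphi(w)]$. The normal hazard rate $\varphi(w)/\Phi(-w)$ is strictly increasing and equals $\sqrt{2/\pi}$ at zero. Hence

$$\rho(w):=w\varphi(w)-\sqrt{2/\pi}\,w\,\Phi(-w)$$

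is continuous, nonnegative, and positive for $w\ne0$. Since $\mathbb E[U1_{\tilde{\mathcal A}}]=2\sqrt s\,\mathbb E[w\Phi(-w)]$,

$$\Omega\,\mathbb E[U1_{\tilde{\mathcal A}}]=\Big(\frac s{s+\delta^4}\Big)^{3/2}\Big(\tilde J-\frac\omega s\,\mathbb E\rho(w)\Big).\tag{15}$$

*Step 3: the drift of $W$.* On $\mathcal A$, we have $b_i^+=b_i+\lambda_iz_i$ and $e^+=e+U$.

First change $(b_i)_{i\in\mathcal S}$ with $e$ fixed. Direct differentiation gives

$$\frac{\partial W}{\partial(b_i^2)}\ge\Big(1-\frac3{2\sqrt{2\pi}}\Big)\frac L{(s+\delta^4)^{3/2}}\ge0.$$

By Lemma 1(a), the first-order change has nonpositive expectation. The Hessian in $(b_i)_{i\in\mathcal S}$ has operator norm $\mathcal O(L\delta^{-6})$, so the expected remainder is $\mathcal O(L\delta^{-6}d\tau^2)=\mathcal O(\delta)$.

Then change $e$. This adds at most $1_{e<L}\,\Omega^+U$ on $\mathcal A$. When $e<L$, we have $\|U\|_2\lesssim\sqrt L$. Since $\Omega$ is $\mathcal O(\delta^{-4})$-Lipschitz in $b$, replacing $\Omega^+$ by $\Omega$ costs $\mathcal O(\delta^{-4}\tau\sqrt{dL})=\mathcal O(\delta)$.

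On $\tilde{\mathcal A}\setminus\mathcal A$ we have $|U|\le2\sqrt s|\xi|+r$, and this event has probability $\mathcal O(\delta^9)$ by (4). Since $\Omega\le(s+\delta^4)^{-1/2}$, Cauchy–Schwarz shows that replacing $\mathcal A$ by $\tilde{\mathcal A}$ costs $\mathcal O(\delta)$ too. With $\iota:=1_{e<L}\,(s/(s+\delta^4))^{3/2}$, (15) yields

$$\mathbb E[W^+-W]\le\iota\tilde J-\iota\,\frac\omega s\,\mathbb E\rho(w)+\mathcal O(\delta).\tag{16}$$

*Step 4: removing the cutoff.* We claim that $(1-\iota)|\tilde J|\lesssim\delta$.

If $e\ge L$, then $u^2\ge\tau e\ge\delta^{-8}$. By symmetry, $\xi^2-1$ integrates to zero over $\{b^Tz\le0\}$. The proof of Lemma 1(b), applied to $\tilde q$, and Cauchy–Schwarz give $|\tilde J|\le2u^{-1/4}\le2\delta$.

If $e<L$, then $1-\iota\lesssim\min\{1,\delta^4/s\}$. By (3), $\mathbb P(|w|\le t)\lesssim s^{1/4}\sqrt t$, so $|\tilde J|\lesssim s^{1/4}$. The product is again $\mathcal O(\delta)$.

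*Step 5: the gain at stalled states.* Suppose the state is $B'$-stalled and $\mu\ge\Lambda\eta$. The indices with $\lambda_i\le\Lambda\eta$ lie in $\mathcal S$ and have $\pi_i\ge1/2$. By (13),

$$1/(4B')\le\omega\le s\le B'.$$

For small $\delta_0$, it follows that $\iota\ge1/2$. Since $\mathbb EU\ge1/2$ and $\mathbb E|U|\le3B'$, (3) and Markov's inequality place $|w|$, with probability at least $1/2$, in a compact subset of $(0,\infty)$ that depends only on $B'$. Therefore $\iota(\omega/s)\mathbb E\rho(w)\ge m$ for some $m>0$ independent of $\delta$. Combining this with (14), (16) and Step 4 completes the proof. ∎

We now let the covariance move. An *epoch* consists of $T=\lceil A/\eta\rceil\ge d$ iterations, where $A\ge1$. For a given state at the start of an epoch, indexed by $0$, let

$$\nu:=\frac1T\sum_{t<T}\mathbb P(\text{state }t\text{ is }B\text{-stalled}),\qquad\beta:=\frac a{4K}.$$

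**Lemma 6.** There is $\gamma=\gamma(p)$ with the following property. If $\eta_0$ is small in terms of $p$, and $c_0$ is small in terms of $p$ and $A$, then from every starting state

$$\mathbb E[\Psi(C_T)-\Psi(C_0)]\le cT\,m_*(\beta-\nu)$$

for some $m_*\in\{m,\gamma D_0\}$.

*Proof.* Let $\varepsilon_0:=cT^2\le4c_0A^2$. Unless stated otherwise, $\mu$, $\Pi$, $G_t$ and $J_t[\pi]$ are computed at $(x_t,\sigma_t,C_0)$.

*Step 1: coupling.* The trajectory is a deterministic function of the vectors $z_t:=C_0^{-1/2}v_t$. Under the true law, $z_t$ is conditionally $\mathcal N(0,\Gamma_t)$ with $\Gamma_t=C_0^{-1/2}C_tC_0^{-1/2}$. Let $\mathbb P_0$ be the law under which the $z_t$ are independent standard normals. Under $\mathbb P_0$, the pair $(x_t,\sigma_t)$ follows frozen iterations.

Let $\mathcal A_t$ be the acceptance event at time $t$, and let $k_t$ count the acceptances before time $t$. Then

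$$\Gamma_t=(1-c)^{k_t}(I+X_t),\qquad X_t:=c\sum_{j<t}(1-c)^{-k_{j+1}}1_{\mathcal A_j}z_jz_j^T.$$

For $t\le T$, we have $\Gamma_t\succeq I/2$ and $0\preceq X_t\preceq2c\sum_{j<T}z_jz_j^T$. Since $T\ge d$,

$$\mathbb E_0\|X_t\|_F^2+\mathbb E_0\|\Gamma_t-I\|_F^2\lesssim c^2T^2d.$$

Moreover, $\mathrm{KL}(\mathcal N(0,I)\,\|\,\mathcal N(0,\Gamma))\le\|\Gamma-I\|_F^2$ when $\Gamma\succeq I/2$. By the chain rule and Pinsker's inequality, the two laws can be coupled to agree on an event $\mathcal G$ of probability $1-\mathcal O(\varepsilon_0)$.

With $\mathbb P_0$-probability $1-\mathcal O(\varepsilon_0)$, we have $\operatorname{tr}X_T\le1$, and hence $C_0/2\preceq C_t\preceq2C_0$ throughout the epoch. Replacing $C_t$ by $C_0$ then changes $Y_1$ and $u^2$ by factors of at most $8$. So the expected fraction of $B'$-stalled states in the frozen chain is at least $\nu-\mathcal O(\varepsilon_0)$.

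*Step 2: the average gain.* We construct $\ell_t\le G_t$, with $|\ell_t|\lesssim1$, such that

$$\frac1T\sum_{t<T}\mathbb E_0\ell_t\ge m_*(\nu-\beta/2)-\mathcal O(\varepsilon_0).\tag{17}$$

Take $\gamma=\delta_1^{28}/2$, with $\delta_1\le\delta_0$ small compared with $m\beta$. When Lemma 5 is averaged over the epoch, $W$ telescopes and contributes $\mathcal O(\delta^{-37}d/T)=\mathcal O(\delta^{-37}\eta_0)$.

Suppose first that $\mu\ge\Lambda\eta$. By (12), we can take $\ell_t=J_t[\pi]-\mathcal O(\gamma)$. Lemma 5 applies with $\delta=\delta_1$ because $\mu d\le2\gamma$. For small $\eta_0$, it gives (17) with $m_*=m$.

Suppose next that $\mu<\Lambda\eta$, so that $\mu d\le\Lambda\eta_0$. Choose $p_2\in(0,p_1)$ so that the first bound in (12) gives $N\ge-\gamma D_0\beta/4$ when $P\le p_2$. When $P>p_2$, use the second bound in (12), whose error is $\mathcal O(\eta_0/p_2)$. Together with (13) and $D\ge0$, this shows that for small $\eta_0$ we can take

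$$\ell_t=J_t[\pi]+\gamma D_0\,(1_{B'\text{-stalled}}-\beta/4).$$

Choose $\delta_2\le\delta_0$ small compared with $\gamma D_0\beta$. For small $\eta_0$, Lemma 5 applies with $\delta=\delta_2$ and gives (17) with $m_*=\gamma D_0$.

*Step 3: the change in $\Psi$.* Let $\zeta_t=z_t^T(\gamma I-\Pi)z_t\,1_{\mathcal A_t}$. Under $\mathbb P_0$, its conditional mean is $-G_t$. Its conditional second moment is at most $2d$, because $\gamma I-\Pi$ has trace zero. By scale invariance of $\Psi$ and (11),

$$Z:=\frac{\Psi(C_T)-\Psi(C_0)}{cT}\le-\frac1T\sum_t\ell_t+\frac1T\sum_t(\zeta_t+G_t)+2c\sum_t|\zeta_t|+\frac{\|X_T\|_F^2}{2cT}.$$

The first term is bounded. Under $\mathbb P_0$, the second has mean zero and variance at most $2d/T\le2$. The last two are nonnegative with expectation $\mathcal O(\varepsilon_0)$. By Cauchy–Schwarz and (17),

$$\mathbb E[Z1_{\mathcal G}]\le m_*(\beta/2-\nu)+\mathcal O(\sqrt{\varepsilon_0}).$$

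To control the complement of $\mathcal G$, apply (11) at each true iteration, with the current covariance and $X=\frac c{1-c}1_{\mathcal A}zz^T$. The linear term has conditional mean at most $\mathcal O(c)$, since $G\ge-\mathcal O(1)$ by Lemmas 2 and 4. Its conditional variance is $\mathcal O(c^2d)$. The quadratic term has $L^2$ norm $\mathcal O(c^2d^2)$. Thus, under the true law,

$$\|Z_+\|_2\lesssim1+\sqrt{d/T}+cd^2\lesssim1,$$

and $\mathbb E[Z1_{\mathcal G^c}]\le\mathcal O(\sqrt{\varepsilon_0})$. A small $c_0$ completes the proof. ∎

Let $t(\epsilon):=\min\{t:\Delta(x_t)\le\epsilon\,\Delta(x_0)\}$.

**Theorem 1.** Let Assumptions 1 and 2 hold. For every $d\ge1$ and $\epsilon\in(0,1)$,

$$\mathbb E\,t(\epsilon)\lesssim\frac dc\log\kappa+\frac1\eta\Big(\log\frac1{\epsilon\eta}+|\log r_0|\Big).$$

*Proof.* Let $m_-$ and $m_+$ be the smaller and the larger of $m$ and $\gamma D_0$. Set

$$w_0:=\frac a{4m_+\beta},\qquad\mathcal L:=V_1+\frac{w_0\eta}c\,\Psi.$$

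By Lemma 3, the expected change of $V_1$ over an epoch, divided by $\eta T$, is at most

$$\min\Big\{-a+K\nu,\ \ K(\sqrt\theta+\eta_0)+\frac{6\log(1/\theta)}A\Big\}.$$

Choose $\theta$, then $A$, then $\eta_0$, so that the second entry is at most $w_0m_-\beta/2$ and all earlier conditions on $\eta_0$ hold. Choose $c_0$ last, small enough for Lemma 6 and for $w_0\eta/c\ge1/\gamma$. All these constants depend only on $p$.

We add the bound of Lemma 6. If $\nu\le2\beta$, the expected change of $\mathcal L$ over the epoch is at most $\eta T(-a/2+a/4)$. If $\nu>2\beta$, it is at most $-\eta Tw_0m_-\beta/2$. Since $\eta T\ge1$, the potential $\mathcal L$ decreases in expectation by at least some $a_1=a_1(p)>0$ per epoch, from every state.

Next we bound $\mathcal L$. Since $\lambda_{\min}\ge1/(d\kappa(C))$ and $\eta\le1/d$, we have $E_1\ge\|x\|^2/(2\kappa(C))$. Also $E_1\le\|x\|^2$. Hence (10) gives

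$$\mathcal L\ge\log(\eta\|x\|^2)-\mathcal O(1),\qquad\mathcal L_0\le\log\|x_0\|^2+|\log r_0|+\mathcal O\Big(1+\frac{\eta d}c\log\kappa\Big).\tag{18}$$

It remains to control the overshoot in the last epoch. Consider any epoch, index its start by $0$, and let $\Xi=\log(\|x_0\|^2/\|x_T\|^2)$. Throughout the epoch, $R_t\gtrsim R_0$ and $\mathbb ER_t\lesssim R_0$. If $\Xi\ge s\ge2$, then both of the following events occur.

- We have $\|x_T-x_0\|\ge\|x_0\|/2$. By Markov's inequality, this has probability $\mathcal O(T\sqrt{R_0}/\|x_0\|)$.
- Some proposal satisfies $\|y_t\|^2\le e^{-s}\|x_0\|^2$. By (3), this has probability $\mathcal O(Te^{-s/2}\|x_0\|/\sqrt{R_0})$.

The geometric mean of the two bounds gives $\mathbb P(\Xi\ge s)\lesssim Te^{-s/4}$. Therefore $\mathbb Ee^{\Xi/8}\lesssim T$.

Let $j$ be the first index with $\|x_{jT}\|^2\le\epsilon\|x_0\|^2$, truncated at a fixed positive integer, and let $\Xi_i$ refer to the $i$th epoch. By Jensen's inequality,

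$$\mathbb E\,\Xi_j\le8\log\mathbb E\sum_{i\le j}e^{\Xi_i/8}\le8\log(T\,\mathbb Ej)+\mathcal O(1).$$

We have $\log\|x_{jT}\|^2\ge\log(\epsilon\|x_0\|^2)-\Xi_j$. Optional stopping and (18) give

$$a_1\mathbb Ej\le\log\frac1{\epsilon\eta}+|\log r_0|+\mathcal O\Big(1+\frac{\eta d}c\log\kappa\Big)+8\log(T\,\mathbb Ej).$$

Absorb $8\log\mathbb Ej$ into the left side and remove the truncation. The result follows from $t(\epsilon)\le jT$ and $T\lesssim1/\eta$. ∎

**Corollary 1.** Under Assumption 1, with $p=1/5$, $\ \eta=\eta_0/d$ and $c=c_0\eta_0^2/d^2$,

$$\mathbb E\,t(\epsilon)=\mathcal O\big(d^3\log\kappa+d\log(d/\epsilon)+d\,|\log r_0|\big),$$

with an absolute constant.

## 5 Conclusion

On problem (1), rank-one covariance adaptation reduces the cost of ill-conditioning to an additive $\mathcal O(d^3\log\kappa)$ comparisons. The remaining cost per digit of accuracy has the optimal order $d$. The parameters depend only on the dimension and the target success rate.

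The learning rates have the orders used in practice, but the proof needs constants far smaller than the defaults. We do not show that $d^3$ is the best exponent, or that the normalized covariance converges to the normalized inverse Hessian. Evolution paths, non-elitist selection and objectives with non-ellipsoidal level sets are outside this analysis.

## References

- Y. Akimoto. Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. *GECCO*, 2012.
- Y. Akimoto, A. Auger, T. Glasmachers, and D. Morinaga. Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM Journal on Optimization*, 2022.
- R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 1989.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.
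- A. Gissler. *Linear convergence of evolution strategies with covariance matrix adaptation*. PhD thesis, 2024.
- T. Glasmachers and O. Krause. Convergence analysis of the Hessian estimation evolution strategy. *Evolutionary Computation*, 2022.
- N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation*, 2001.
- X. He. On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization. arXiv:2612.24510, 2026.
- C. Igel, T. Suttorp, and N. Hansen. A computational efficient covariance matrix update and a (1+1)-CMA for evolution strategies. *GECCO*, 2006.
- J. Jägersküpper. How the (1+1) ES using isotropic mutations minimizes positive definite quadratic forms. *Theoretical Computer Science*, 2006.
- H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
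- D. Lakhmiri, D. Orban, and A. Lodi. A stochastic proximal method for nonsmooth regularized finite sum optimization. arXiv:2206.06531, 2022.
- D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto. Convergence rate of the (1+1)-ES on locally strongly convex and Lipschitz smooth functions. arXiv:2209.12467, 2022.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.
- O. M. Shir and A. Yehudayoff. On the covariance-Hessian relation in evolution strategies. *Theoretical Computer Science*, 2020.
- S. U. Stich, C. L. Müller, and B. Gärtner. Variable metric random pursuit. *Mathematical Programming*, 2016.
- O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. *PPSN*, 2006.
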